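# Reachset-Conformant Identification Requires Nearly Quadratic Linear Programs in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty sets that make a model conformant with measured data can be identified by linear programming. For $n_m$ test cases of length $n_k$, the programs of Lützow, Kochenderfer, and Althoff have order $n_mn_k$ inequalities for trace and simulation conformance, but order $n_mn_k^2$ for the weaker reachset conformance. We show that reformulation cannot close this gap in the worst case. For every $\varepsilon\in(0,1)$, we construct one linear time-invariant model with the following property. For all large $n_k$ and all $n_m\le n_k^{1/\varepsilon}$, there are data for which every linear description of the reachset-conformant scaling factors needs $n_mn_k^{2-\varepsilon}$ inequalities. The description may use any number of auxiliary variables and equations, and it may be conservative by a factor $1+n_k^{-1-\varepsilon}$. For a fixed bilinear model, the restriction on $n_m$ disappears, and all three programs have optimal worst-case size up to a factor $O((n_mn_k)^\varepsilon)$. The model dimensions depend only on $\varepsilon$.

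## I. Introduction

A property verified on a model transfers to a real system only if the model accounts for the behavior of that system. The framework ConfID [1] establishes this for measured data by scaling the generators of zonotopic uncertainty sets. It covers reachset, trace, and simulation conformance, and it finds the scaling factors by a linear program in each case.

The weakest relation leads to the largest program. Trace conformance explains a whole test case by one disturbance sequence. Reachset conformance allows a different sequence for each measurement, and the program stores all of them. The authors of [1] list the resulting quadratic growth in the horizon as a limitation and suggest order reduction as a remedy.

The growth looks avoidable. Consecutive reachable sets share almost all their generators, a time-invariant model has the same reachable sets in every test case, and the number of scaling factors is constant. This paper shows that these redundancies save almost nothing in the worst case. Its contributions are:

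1. We construct a linear time-invariant model whose reachset program needs $n_mn_k^{2-\varepsilon}$ inequalities in every formulation, for suitable data with large $n_k$ and $n_m\le n_k^{1/\varepsilon}$ (Theorem 3). This includes the case of a single test case.
2. For a bilinear model and arbitrary $n_m$, we prove nearly matching worst-case lower bounds for all three programs of [1]. We also bound what sufficiently accurate approximations can save (Theorem 2).
3. We derive both results from a product theorem for nonnegative rank, in which the numbers of measurements and of past disturbances multiply (Theorem 1). It applies to all separated point sets, and hence to orbits of linear systems.

Sec. II reviews related work, and Sec. III states the problem. Sec. IV develops the product theorem, and Sec. V applies it. All proofs are in the Appendix.

## II. Related Work

### A. Programs for Reachset Conformance

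Reachset conformance was introduced in [2]. Identification with halfspace representations [3] gives programs whose size is polynomial in the horizon, with a degree that grows with the output dimension. Generator representations [4] reduce the degree to two, and [1] uses them for all three relations. Approximations can be smaller: every centered zonotope $\mathcal Z\subset\mathbb R^n$ admits, for $0<\delta\le1$, a zonotope $\mathcal Z'$ with $O(n/\delta^2)$ generators and $\mathcal Z'\subseteq\mathcal Z\subseteq(1+\delta)\mathcal Z'$ [5, Thm. 2].

These works give upper bounds. Our lower bounds apply to all linear formulations, including those that represent no zonotope at all.

### B. Extended Formulations

Yannakakis [6] related the size of a linear formulation to the nonnegative rank of a slack matrix, and [7] extended this connection to approximations. Auxiliary variables can save exponentially many inequalities [8], [9], and optimal sizes need not add under Cartesian products [10]. In fixed dimension, counting arguments give lower bounds of order $\sqrt n$ for generic polytopes with $n$ vertices [9], [11]. The closest earlier result is due to Kwan, Sauermann, and Zhao [12], who obtain $n^{1-o(1)}$ in the growing dimension $n^{o(1)}$. Fawzi [13] bounds the nonnegative rank of shifted squared inner products, also in growing dimension.

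Our problem requires a fixed dimension, generators produced by fixed dynamics, and a bound nearly quadratic in the length of a test case. We therefore prove the required matrix bound from scratch. We borrow the comparison of measures on rectangles from Razborov [14], in the hyperplane form that [15] attributes to Fiorini. The insensitivity of inner products on large rectangles to small shifts was exploited in [16]. Our Fourier estimate is the classical large sieve [17]. Product theorems for rectangle bounds in communication complexity appear in [18].

## III. Preliminaries

### A. Notation

Calligraphic letters denote sets, $\oplus$ is the Minkowski sum, $v_{(l)}$ is a component of a vector $v$, and $[n]=\{1,\dots,n\}$. Inequalities between vectors or matrices are componentwise. For a set, $|\cdot|$ is its cardinality or its Lebesgue measure. The centered Gaussian density on $\mathbb R$ with standard deviation $r$ is $g_r$.

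We fix an integer $D\ge2$ and put $\mathcal Q=[-\frac12,\frac12]^D$. The constants $c,C>0$ depend only on $D$ and may change between lines. An integer $q$ is *large* if it exceeds a threshold depending only on $D$.

### B. Conformance Relations

A model has scaling factors $\alpha\in\mathbb R^d_{\ge0}$, one for each generator of its uncertainty templates. With identity templates, each uncertain input component ranges over $[-\alpha_{(l)},\alpha_{(l)}]$, independently at each time step. The programs of [1] use the linearization of the model along the nominal trajectory. Its reachable output set in test case $m$ at step $k\in\{0,\dots,n_k-1\}$ has the form

$$\mathcal Y^{(m)}_k(\alpha)=\{\bar y_k^{(m)}\}\oplus\bigoplus_{l=1}^d\alpha_{(l)}\mathcal Z^{(m)}_{k,l},\tag{1}$$

where $\mathcal Z^{(m)}_{k,l}$ is a centered zonotope with at most $k+1$ generators. The linearization is exact for both models constructed below.

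**Definition 1 (Conformant scaling factors).** Given measured data, $\mathcal A_{\mathsf R}$ is the set of all $\alpha\ge0$ such that

- for $\mathsf R=\mathrm{reach}$, each measured output lies in its set (1);
- for $\mathsf R=\mathrm{trace}$, each test case has one admissible realization of the uncertainties that reproduces all its outputs;
- for $\mathsf R=\mathrm{sim}$, each measured successor state and output are jointly reproducible from the measured current state.

The programs of [1] minimize a nonnegative linear cost over $\mathcal A_{\mathsf R}$. For a fixed model, they use $O(n_mn_k^2)$ inequalities for $\mathsf R=\mathrm{reach}$ and $O(n_mn_k)$ otherwise.

### C. Problem Statement

**Definition 2 (Formulation).** For $\delta\ge0$, a *$\delta$-formulation* of $\mathcal A_{\mathsf R}$ is a finite system of linear equations and inequalities in $\alpha$ and auxiliary variables whose projection $\tilde{\mathcal A}$ onto $\alpha$ satisfies

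$$(1+\delta)\mathcal A_{\mathsf R}\subseteq\tilde{\mathcal A}\subseteq\mathcal A_{\mathsf R}.$$

Its *size* is the number of inequalities, including bounds on variables.

The right inclusion preserves conformance. The left one limits the loss to a factor $1+\delta$ for every nonnegative cost. The coefficients may be arbitrary real functions of the model and the data. We seek the smallest possible size for a fixed model and worst-case data.

> **Example 1 (Generators do not determine size).** Consider a planar rotation by $\pi/n$ driven by a scalar disturbance. After $n$ steps, its reachable set is a regular $2n$-gon with $n$ generators. With auxiliary variables, $O(\log n)$ inequalities describe it exactly [8], [9].

## IV. A Product Theorem for Nonnegative Rank

The lower bound takes three steps. We pass from formulations to matrices, bound the rectangles of one matrix of squared inner products, and then show that two such bounds multiply.

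### A. From Formulations to Matrices

The nonnegative rank $\operatorname{rank}_+M$ of a possibly infinite matrix is the least number of nonnegative rank-one matrices with sum $M$.

**Lemma 1 (Factorization [6]).** Let $\tilde{\mathcal A}\neq\emptyset$ be the projection of a linear system with $R$ inequalities. Take any family of affine functions $\ell$ that are nonnegative on $\tilde{\mathcal A}$, and any family of points $\alpha\in\tilde{\mathcal A}$. The matrix with entries $\ell(\alpha)$ has nonnegative rank at most $R+1$.

*Proof:* See Appendix A.

### B. One Factor

**Definition 3 (Separated points).** Points $a_1,\dots,a_n\in[-1,1]^D$ are *$q$-separated* if their first components equal $1$ and $\|a_i-a_j\|_\infty\ge1/q$ for $i\ne j$.

Let $(i,b)$ be uniform on $[n]\times\mathcal Q$. With $s=q^{-13}$, define the weights

$$W^+(i,b)=g_s(a_i^\top b),\qquad W^-(i,b)=2g_{s/q}(a_i^\top b)+s^2/q.\tag{2}$$

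The matrix $(a_i^\top b)^2$ has mean of order $s^2$ under $W^+$, but only $O(s^2/q)$ under $W^-$. The next lemma shows that a single nonnegative rank-one matrix can supply little of this difference.

**Lemma 2 (Rectangle bound).** Let $q$ be large and $a_1,\dots,a_n$ be $q$-separated. For all $f:[n]\to[0,1]$ and all measurable $\tilde f:\mathcal Q\to[0,1]$,

$$\mathbb E\big[(W^+-W^-)f(i)\tilde f(b)\big]\le q^{61}/n.$$

*Proof:* See Appendix B.

The exponent $61$ does not depend on $D$, whereas $n$ can be as large as $q^{D-1}$.

### C. Two Factors

In our application, a row of the matrix consists of a measurement $i$ and an output direction. A column is a choice of scaling factors associated with a past disturbance $j$. The two discrete indices thus lie on opposite sides of the matrix.

**Theorem 1 (Product bound).** Let $\kappa=10^4$ and let $q$ be large. Suppose that $a_1,\dots,a_{n_1}$ are $q$-separated, and so are $\tilde a_1,\dots,\tilde a_{n_2}$. Define

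$$S\big((i,\tilde b),(j,b)\big)=(a_i^\top b)^2(\tilde a_j^\top\tilde b)^2,\qquad b,\tilde b\in\mathcal Q.\tag{3}$$

Every nonnegative matrix $M$ with $|M-S|\le q^{-\kappa}$ entrywise satisfies

$$\operatorname{rank}_+M\ge n_1n_2\,q^{-\kappa}.$$

*Proof:* See Appendix C.

## V. Size of the Identification Programs

To realize (3) by reachable sets, put $p=D(D+1)/2$. Let $\phi(b)\in\mathbb R^p_{\ge0}$ list the values $b_{(l)}^2$ and $(b_{(l)}+b_{(l')})^2$ for $l<l'$. These functions are a basis of the quadratic forms. Hence there is a unique map $\xi:\mathbb R^D\to\mathbb R^p$, linear in $a\otimes a$, with

$$\xi(a)^\top\phi(b)=(a^\top b)^2\qquad\text{for all }a,b\in\mathbb R^D.\tag{4}$$

We have $\phi\le\mathbf 1$ on $\mathcal Q$ and $\phi\le4\cdot\mathbf 1$ on $[-1,1]^D$. Let $L$ be the maximum of $\|\xi\|_\infty^2$ on $[-1,1]^D$.

### A. A Bilinear Model

Consider

$$x_{k+1}=x_k+\zeta_kw_k,\qquad y_k=x_k+V_k\eta_k,\qquad x_0=0.\tag{5}$$

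The inputs $\zeta_k,\eta_k\in\mathbb R^p$ are known. The disturbance $w_k\in\mathbb R$ and the gain error $V_k\in\mathbb R^{p\times p}$ satisfy $|w_k|\le\alpha_w$ and $|V_k|\le\alpha_V$, so there are $p^2+1$ scaling factors.

**Theorem 2 (All three relations).** For every $\varepsilon\in(0,1)$, there are $p$ and $c>0$ with the following property. Let $n_m\ge1$, $n_k\ge2$, $N=n_mn_k$, and $0\le\delta\le cN^{-\varepsilon}$. For each relation $\mathsf R$, there are data generated by (5) for which every $\delta$-formulation of $\mathcal A_{\mathsf R}$ has size at least

$$\begin{cases}cN^{1-\varepsilon}\min\{n_k,1/\delta\}&\text{if }\mathsf R=\mathrm{reach},\\ cN^{1-\varepsilon}&\text{if }\mathsf R\in\{\mathrm{trace},\mathrm{sim}\},\end{cases}$$

where $1/0=\infty$.

*Proof:* See Appendix D.

For $\delta=0$, these bounds match the three programs of [1] up to a factor $O(N^\varepsilon)$.

### B. A Linear Time-Invariant Model

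In (5), the known inputs can change the reachable sets freely. We now remove this freedom. Oscillators replace $\zeta_k$. The gain $\eta_k$ is selected by the measurement itself, through the switching times of bang-bang inputs to double integrators.

Let $D=2h+1$, choose $\vartheta\in[0,1]^h$, and set

$$\tilde a_j=\big(1,\cos2\pi j\vartheta_{(1)},\sin2\pi j\vartheta_{(1)},\dots,\cos2\pi j\vartheta_{(h)},\sin2\pi j\vartheta_{(h)}\big)^\top.$$

Then $\tilde a_j=U^j\tilde a_0$ for an orthogonal matrix $U$. Write $\xi(a)=\Xi(a\otimes a)$. The model starts at zero and evolves as

$$\begin{aligned}
x^1_{k+1}&=(U\otimes U)x^1_k+(\tilde a_0\otimes\tilde a_0)w_k, & x^2_{k+1}&=x^2_k+V_k\mathbf 1,\\
x^3_{k+1}&=x^3_k+V_k^\top\mathbf 1+v_k, & x^4_{k+1}&=x^4_k+x^3_k,\\
y_k&=(\Xi x^1_k+x^2_k,\;x^3_k,\;x^4_k).
\end{aligned}\tag{6}$$

Its inputs have nominal value zero and satisfy $|w_k|\le\alpha_w$, $|V_k|\le\alpha_V$, and $|v_k|\le\alpha_v$, where $v_k\in\mathbb R^p$.

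**Theorem 3 (Time-invariant lower bound).** For every $\varepsilon\in(0,1)$, there are a model (6) and a number $n_0$ with the following property. For all $n_k\ge n_0$ and $1\le n_m\le n_k^{1/\varepsilon}$, there are output data with $\mathcal A_{\mathrm{reach}}\ne\emptyset$ for which every $\delta$-formulation with $\delta\le n_k^{-1-\varepsilon}$ has size at least

$$n_m\,n_k^{2-\varepsilon}.$$

*Proof:* See Appendix E.

**Remark 1 (Richer templates).** The bound persists if generators for output noise or the initial state are added, because equations setting their scaling factors to zero do not count toward the size. With noise on every output, the trace program is feasible for the same data and has size $O(n_mn_k)$.

### C. When Smaller Formulations Exist

The following elementary upper bounds explain the restrictions in Theorem 3.

**Proposition 1 (Upper bounds).** For a fixed model with $n_y$ outputs and $0<\delta\le1$, the set $\mathcal A_{\mathrm{reach}}$ has

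1. a $\delta$-formulation of size $O(n_mn_k/\delta^2)$;
2. an exact formulation of size $O(n_mn_k^{n_y})$, which improves to $O(n_k^{n_y})$ for linear time-invariant models;
3. a $\delta$-formulation of size $O(n_mn_k\log(2/\delta))$ for linear time-invariant models with spectral radius below one.

*Proof:* See Appendix F.

By item 1, a nearly quadratic bound requires polynomially small $\delta$. By item 2, it requires more than one output and, for linear time-invariant models, a polynomial limit on $n_m$. By item 3, Theorem 3 cannot hold as stated for an asymptotically stable model.

## VI. Conclusion

For each $\varepsilon>0$, a fixed model forces the programs of [1] to have their present size up to a factor $O((n_mn_k)^\varepsilon)$. The nearly quadratic cost of reachset conformance already occurs for one test case of a linear time-invariant model. Neither sharing auxiliary variables across time nor very accurate order reduction removes it.

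The results have four limitations. First, they are asymptotic worst-case statements, and our constants require very large dimensions. Second, they bound linear descriptions that serve every nonnegative cost. They do not bound running time or exclude constraint generation for one given cost. Third, they do not cover semidefinite formulations. Finally, the required size per measurement lies between roughly $1/\delta$ and $1/\delta^2$ at intermediate accuracies, and we have not determined the exponent.

## Appendix: Proofs

### A. Proof of Lemma 1

By the affine Farkas lemma, each $\ell$ agrees on the feasible polyhedron with a nonnegative constant plus a nonnegative combination of the $R$ inequality slacks. Evaluating this identity at one feasible lift of each $\alpha$ gives a factorization with $R+1$ terms. ∎

### B. Proof of Lemma 2

A function with values in $[0,1]$ is an average of indicators of its level sets. It therefore suffices to show

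$$\sum_{i\in\mathcal I}\int_{\mathcal B}(W^+-W^-)\,db\le q^{61}\tag{7}$$

for all $\mathcal I\subseteq[n]$ and measurable $\mathcal B\subseteq\mathcal Q$. Put $\mu=|\mathcal I||\mathcal B|$.

*Step 1: Large sieve.* Let $\nu$ be a measure with density at most $H$, supported in a cube of side $T\ge q$. We claim that

$$\sum_{i=1}^n\Big|\int e^{\mathrm i a_i^\top x}d\nu\Big|^2\le C\,T^DH\,\nu(\mathbb R^D).\tag{8}$$

Translations change only phases, so we may center the cube. For a unit vector $z\in\mathbb C^n$, put $F(x)=\sum_iz_ie^{\mathrm ia_i^\top x}$. Cauchy–Schwarz gives

$$\Big|\int F\,d\nu\Big|^2\le CH\nu(\mathbb R^D)\int|F|^2e^{-\|x\|_2^2/(2T^2)}dx.$$

The last integral equals $(2\pi)^{D/2}T^D\sum_{i,j}z_i\bar z_je^{-T^2\|a_i-a_j\|_2^2/2}$. The points $Ta_i$ have mutual distances at least one, so this Gaussian matrix has row sums at most $C$. Maximizing over $z$ proves (8).

*Step 2: Resampling within small cubes.* Partition $\mathcal Q$ into cubes of side $\sigma=q^{-6}$. Let $\mathcal B_u$ be the part of $\mathcal B$ in the cube with center $u$, and discard the parts of measure zero. Let $\pi$ be the measure on pairs $(b,b')$ with density $1/|\mathcal B_u|$ on each $\mathcal B_u\times\mathcal B_u$. Both its marginals are Lebesgue measure on $\mathcal B$. Write

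$$t=a_i^\top b,\qquad\Delta=a_i^\top(b'-b),\qquad\langle F\rangle=\sum_{i\in\mathcal I}\int F(t,\Delta)\,d\pi.$$

Then $\langle1\rangle=\mu$ and $|\Delta|\le D\sigma$. We claim that

$$\big|\langle e^{\mathrm i(\theta t+\omega\Delta)}\rangle\big|\le C\sqrt\mu\qquad\text{for }|\theta|\ge q,\ \omega\in\mathbb R.\tag{9}$$

Let $\nu$ be the image of $\pi$ under $(b,b')\mapsto(\theta-\omega)b+\omega b'$, and put $\bar\omega=\max\{|\omega|,|\theta-\omega|\}\ge|\theta|/2$. Fixing the variable with the smaller coefficient shows that each cube contributes density at most $\bar\omega^{-D}$ to $\nu$. This contribution is supported within $\ell_\infty$-distance $\bar\omega\sigma$ of $\theta u$.

The points $\theta u$ form a grid of spacing $|\theta|\sigma$ with $\sigma^{-D}$ elements. Hence at most $\min\{4\bar\omega/|\theta|,1/\sigma\}^D$ contributions overlap at any point. We can thus apply (8) with

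$$H=\min\{4/|\theta|,\,1/(\bar\omega\sigma)\}^D,\qquad T=|\theta|+2\bar\omega\sigma,$$

for which $T^DH\le6^D$. Since $\nu$ has mass $|\mathcal B|$, Cauchy–Schwarz over $i\in\mathcal I$ gives (9).

*Step 3: The displacement is rarely tiny.* Put $\rho=q^{-12}$ and $\chi=e^{-\Delta^2/(2\rho^2)}$. Then $\chi$ is the average of $e^{\mathrm i\omega\Delta}$ over a centered Gaussian $\omega$ with standard deviation $1/\rho$. For $|\omega|\sigma\ge q$, apply (8) to the image of each $\mathcal B_u$ under $b\mapsto\omega b$, with $T=|\omega|\sigma$ and $H=|\omega|^{-D}$. This yields

$$\langle e^{\mathrm i\omega\Delta}\rangle=\sum_u\frac1{|\mathcal B_u|}\sum_{i\in\mathcal I}\Big|\int_{\mathcal B_u}e^{\mathrm i\omega a_i^\top b}db\Big|^2\le\sum_uC\sigma^D\le C.$$

The remaining $\omega$ have probability at most $\rho q/\sigma=q^{-5}$. Hence

$$\langle\chi\rangle\le q^{-5}\mu+C.\tag{10}$$

*Step 4: Bounding the second derivative.* Fix $r\in[s/q,s]$. Split the Fourier integral

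$$g_r(t)=\frac1{2\pi}\int e^{-r^2\theta^2/2}e^{\mathrm i\theta t}d\theta=g_{\mathrm{lo}}(t)+g_{\mathrm{hi}}(t)$$

into the parts $|\theta|<q$ and $|\theta|\ge q$. Both parts are real, and $|g_{\mathrm{lo}}''|\le q^3$ and $|g_{\mathrm{lo}}'''|\le q^4$. Define

$$J=\frac{4(1-\chi)}{\Delta^2}=\frac2{\rho^2}\int_0^1e^{-\lambda\Delta^2/(2\rho^2)}d\lambda,$$

$$\mathsf Dg=J\cdot\big[g(t)+g(t+\Delta)-2g(t+\Delta/2)\big].$$

We have $0\le J\le2q^{24}$, the function $g_r$ is nonnegative, and the marginals of $\pi$ agree. Therefore

$$\langle\mathsf Dg_r\rangle\le4q^{24}\langle g_r(t)\rangle.\tag{11}$$

As a mixture of Gaussians, $J$ is an integral of the functions $e^{\mathrm i\omega\Delta}$ against a positive measure of mass $2q^{24}$. Integrating (9) over the frequencies gives

$$|\langle\mathsf Dg_{\mathrm{hi}}\rangle|+|\langle g_{\mathrm{hi}}''(t)\rangle|\le C(q^{24}r^{-1}+r^{-3})\sqrt\mu\le Cq^{42}\sqrt\mu.\tag{12}$$

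By Taylor's theorem, there is $t^*$ between $t$ and $t+\Delta$ with

$$\mathsf Dg_{\mathrm{lo}}=(1-\chi)g_{\mathrm{lo}}''(t^*)\ge g_{\mathrm{lo}}''(t)-q^3\chi-D\sigma q^4.\tag{13}$$

Combining (10)–(13), we obtain

$$\langle g_r''(t)\rangle\le4q^{24}\langle g_r(t)\rangle+(D+1)q^{-2}\mu+Cq^3+Cq^{42}\sqrt\mu.$$

Since $Cq^{42}\sqrt\mu\le q^{-2}\mu+C^2q^{86}$, it follows for large $q$ that

$$\langle g_r''(t)\rangle\le4q^{24}\langle g_r(t)\rangle+E,\qquad E=\mu/q+q^{87}.$$

*Step 5: Integration over $r$.* Put $P(r)=\langle g_r(t)\rangle$. The heat equation $\partial_rg_r=rg_r''$ gives $P'(r)\le r(4q^{24}P(r)+E)$. By Grönwall's inequality and $s=q^{-13}$,

$$P(s)\le e^{2q^{24}s^2}\big(P(s/q)+Es^2/2\big)\le2P(s/q)+s^2\mu/q+q^{61}.$$

This is (7). ∎

### C. Proof of Theorem 1

*Moments.* If $a\in[-1,1]^D$ has $a_{(1)}=1$ and $b$ is uniform on $\mathcal Q$, the density of $a^\top b$ is at most $1$. It is at least $c$ on $[-\frac14,\frac14]$, as is seen by restricting to $|b_{(l)}|\le1/(4D)$ for $l\ge2$. The weights (2) therefore satisfy

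$$\mathbb EW^+\le1,\quad\mathbb EW^-\le3,\quad\mathbb E[W^+(a_i^\top b)^2]\ge cs^2,\quad\mathbb E[W^-(a_i^\top b)^2]\le Cs^2/q.\tag{14}$$

*Two scales.* Put $q_1=q^{102}$. The points $a_i$ are also $q_1$-separated. Let $W_1^\pm(i,b)$ be their weights (2) with parameter $q_1$, and let $W_2^\pm(j,\tilde b)$ be the weights of the $\tilde a_j$ with parameter $q$. All four variables are independent and uniform. Define

$$W=W_1^+W_2^+-2W_1^+W_2^--q^{13}W_1^-.$$

By (14), for large $q$ we have $\mathbb E|W|\le q_1$ and

$$\mathbb E[WS]\ge q_1^{-26}\big(cq^{-26}-Cq^{13}/q_1\big)\ge2q_1^{-27}.\tag{15}$$

*Rectangles.* Let $\mathcal R$ be the product of a measurable set of rows $(i,\tilde b)$ and a measurable set of columns $(j,b)$. We show that

$$\mathbb E[W1_{\mathcal R}]\le q_1^{62}/(n_1n_2).\tag{16}$$

Let $f(i)$ be the measure of the $\tilde b$ for which $(i,\tilde b)$ is a row of $\mathcal R$. Let $\tilde f(b)$ be the fraction of the $j$ for which $(j,b)$ is a column of $\mathcal R$. For fixed $(i,b)$, the section of $\mathcal R$ is a rectangle in $(j,\tilde b)$ of probability $f(i)\tilde f(b)$. Put $\mu_0=q^{88}/n_2$.

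If $f\tilde f\ge\mu_0$, the section has $W_2^-$-weight at least $q^{-27}\mu_0=q^{61}/n_2$. By Lemma 2, its $W_2^+$-weight is then at most twice its $W_2^-$-weight. For the other sections, we use $W_2^+\le q^{13}$. Thus

$$\mathbb E[W_1^+W_2^+1_{\mathcal R}]\le2\,\mathbb E[W_1^+W_2^-1_{\mathcal R}]+q^{13}\,\mathbb E\big[W_1^+f\tilde f\,1_{f\tilde f<\mu_0}\big].\tag{17}$$

For $l=0,\dots,\lfloor\log_2n_2\rfloor$, define

$$\tilde f_l=\tilde f\,1_{2^{-l-1}<\tilde f\le2^{-l}},\qquad f_l=f\,1_{f<2^{l+1}\mu_0}.$$

Every nonzero value of $\tilde f$ is at least $1/n_2$, so

$$f\tilde f\,1_{f\tilde f<\mu_0}\le\sum_lf_l\tilde f_l\le f\tilde f,\qquad\sup f_l\cdot\sup\tilde f_l\le2\mu_0.$$

Applying Lemma 2 with parameter $q_1$ to each rescaled pair $(f_l,\tilde f_l)$ gives

$$\mathbb E\big[W_1^+f\tilde f\,1_{f\tilde f<\mu_0}\big]\le\mathbb E[W_1^-1_{\mathcal R}]+2\mu_0(1+\log_2n_2)\,q_1^{61}/n_1.$$

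Insert this into (17). Separation implies $n_2\le(2q+1)^D$, so $2q^{101}(1+\log_2n_2)\le q_1$ for large $q$. This proves (16).

*Counting terms.* Suppose that $M$ is a sum of $R$ nonnegative rank-one matrices. Compose all factors with a rounding of $b$ and $\tilde b$ to a sufficiently fine finite grid. The factors become measurable, and the resulting matrix $M'$ satisfies $|M'-S|\le q_1^{-28}$. By (15), $\mathbb E[WM']\ge q_1^{-27}$.

Each rank-one term is bounded by $\sup M'\le D^4$. It is therefore a multiple, at most $D^4$, of an average of rectangle indicators. By (16),

$$q_1^{-27}\le RD^4q_1^{62}/(n_1n_2).$$

Hence $R\ge n_1n_2q_1^{-90}\ge n_1n_2q^{-\kappa}$. ∎

### D. Proof of Theorem 2

Choose $D\ge1+(2\kappa+1)/\varepsilon$ and $q=q_0\lceil N^{1/(D-1)}\rceil$, with a sufficiently large integer $q_0$ depending on $D$. The grid of spacing $1/q$ supplies $N$ points that are $q$-separated, and $q^{2\kappa+1}\le CN^\varepsilon$. For small $c$, the assumption on $\delta$ implies $\delta\le q^{-\kappa-1}$.

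*Reachset conformance.* Put

$$n_1=n_m\lceil n_k/2\rceil,\qquad n_2=\min\{\lfloor n_k/2\rfloor,\lfloor q^{-\kappa-1}/\delta\rfloor\}\ge1,$$

and choose $q$-separated lists $(a_i)$ and $(\tilde a_j)$ of these lengths. In every test case, let $\zeta_{j-1}=\xi(\tilde a_j)$ for $j\in[n_2]$, and let $\zeta_k=0$ afterwards. Index the pairs $(m,k)$ with $k\ge\lfloor n_k/2\rfloor$ by $i\in[n_1]$. Set $\eta^{(m)}_k=\phi(a_i)$ for these pairs, and $\eta^{(m)}_k=0$ otherwise.

Generate the data with $w_k=D^2$ and $V_k=L\mathbf 1\mathbf 1^\top$. Measurement $i$ is then

$$y^i=D^2\sum_j\xi(\tilde a_j)+L\mathbf 1\mathbf 1^\top\phi(a_i).$$

For $j\in[n_2]$ and $b\in\mathcal Q$, define $\alpha(j,b)\ge0$ by

$$\alpha_w=D^2,\qquad\alpha_V=L\mathbf 1\mathbf 1^\top+\xi(\tilde a_j)\xi(b)^\top.$$

This point lies in $\mathcal A_{\mathrm{reach}}$. By (4), measurement $i$ is attained with $V_k=\alpha_V$, $w_{j-1}=D^2-(a_i^\top b)^2$, and all other disturbances equal to $D^2$. The earlier measurements are attained by the original disturbances.

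Maximizing $\phi(\tilde b)^\top y$ over the reachable set shows that

$$\ell_{i,\tilde b}(\alpha)=\alpha_w\sum_j(\tilde a_j^\top\tilde b)^2+\phi(\tilde b)^\top\alpha_V\phi(a_i)-\phi(\tilde b)^\top y^i$$

is nonnegative on $\mathcal A_{\mathrm{reach}}$. By (4), its value at $\alpha(j,b)$ is the entry (3). At $(1+\delta)\alpha(j,b)\in\tilde{\mathcal A}$, its value differs from this entry by at most $C\delta n_2\le q^{-\kappa}$. By Lemma 1 and Theorem 1, the size $R$ of any $\delta$-formulation satisfies

$$R+1\ge n_1n_2q^{-\kappa}\ge\tfrac16N\min\{n_k,1/\delta\}\,q^{-2\kappa-1}.$$

Moreover, $R\ge1$, because $\tilde{\mathcal A}$ is an infinite subset of the nonnegative orthant and thus not an affine space. The claim follows.

*Trace and simulation conformance.* Use $\zeta_k=0$, and set $\eta_k^{(m)}=\phi(a_i)$ for all $n_1=N$ pairs. Generate the data as before. The state stays zero, and both relations give the set

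$$\{\alpha\ge0:(\alpha_V-L\mathbf 1\mathbf 1^\top)\phi(a_i)\ge0\text{ for all }i\}.$$

Take $n_2=1$ and $\tilde a_1=(1,0,\dots,0)^\top$. Then $\xi(\tilde a_1)$ is a standard basis vector, so all points $\alpha(1,b)$ lie in this set. The functions $\phi(\tilde b)^\top(\alpha_V-L\mathbf 1\mathbf 1^\top)\phi(a_i)$ are nonnegative on it and again produce (3). The same argument gives $R+1\ge Nq^{-\kappa}$. ∎

### E. Proof of Theorem 3

*Choice of the model.* Let $h=\lceil5\kappa/\varepsilon^2\rceil$. For an integer $n\ge1$, consider the $\vartheta\in[0,1]^h$ for which all components of $n\vartheta$ are within $n^{-2/h}/4$ of an integer. They have measure $2^{-h}n^{-2}$. These measures sum to less than one, so we can fix a $\vartheta$ outside all these sets. Then

$$\|\tilde a_j-\tilde a_{j'}\|_\infty\ge\tfrac12|j-j'|^{-2/h}\qquad\text{for all }j\ne j'.$$

*Parameters.* Let $n_k$ be sufficiently large and put $q=\lceil n_k^{\varepsilon/(2\kappa)}\rceil$. Then $q$ is large, $q\ge2n_k^{2/h}$, $q^{2h}\ge n_mn_k$, and $16q^2\le n_k$. With $n_2=\lceil n_k/2\rceil$, the points $\tilde a_0,\dots,\tilde a_{n_2-1}$ are $q$-separated.

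Index the pairs $(m,k)$ with even $k$ and $n_k/2\le k<n_k$ by $i\in[n_1]$, so that $n_1\ge n_mn_k/5$. Assign to them $q$-separated points $a_i\in q^{-1}\mathbb Z^D$. Put

$$\Lambda=2q^2\lfloor n_k/(16q^2)\rfloor\in[n_k/16,\,n_k/8].$$

*Switching inputs.* Fix $i=(m,k)$. The components of $\Lambda\phi(a_i)$ are even integers in $[0,k]$. Hence $\tau=(k\mathbf 1+\Lambda\phi(a_i))/2$ has integer components in $[0,k]$. For $j=0,\dots,k-1$, define $z_j\in\{-1,1\}^p$ by setting $z_{j(l)}=1$ exactly if $j<\tau_{(l)}$. Then $\sum_jz_j=\Lambda\phi(a_i)$.

By (6), an input $(w,V,v)$ at lag $j$, meaning at time $k-1-j$, contributes

$$\big(\xi(\tilde a_j)w+V\mathbf 1,\;\;V^\top\mathbf 1+v,\;\;j(V^\top\mathbf 1+v)\big)\tag{18}$$

to $y_k$. Let $o_i(\alpha)$ be the output obtained from

$$w=\alpha_w,\qquad V=\alpha_V\operatorname{diag}(z_j),\qquad v=\operatorname{diag}(z_j)\alpha_v$$

at every lag $j$. The map $o_i$ is linear. Its first block is $\alpha_w\sum_{j<k}\xi(\tilde a_j)+\Lambda\alpha_V\phi(a_i)$. Its other two blocks depend on $\alpha$ only through $\alpha_V^\top\mathbf 1+\alpha_v$.

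*Data and conformant points.* Let

$$\alpha^\circ=\big(D^2,\;(L/\Lambda)\mathbf 1\mathbf 1^\top,\;(pL/\Lambda)\mathbf 1\big).$$

Measurement $i$ is $y^i=o_i(\alpha^\circ)$. All other measurements are zero, which is always reachable. For $0\le j<n_2$ and $b\in\mathcal Q$, put

$$X=\xi(\tilde a_j)\xi(b)^\top/\Lambda,\qquad\alpha(j,b)=\alpha^\circ+(0,X,-X^\top\mathbf 1)\ge0.$$

This perturbation leaves $\alpha_V^\top\mathbf 1+\alpha_v$ unchanged, so (4) gives

$$o_i(\alpha(j,b))-y^i=\big((a_i^\top b)^2\xi(\tilde a_j),\,0,\,0\big).\tag{19}$$

Since $j<k$ and $(a_i^\top b)^2\le D^2$, lowering $w$ at lag $j$ by $(a_i^\top b)^2$ is admissible and produces $y^i$. Thus $\alpha(j,b)\in\mathcal A_{\mathrm{reach}}$.

*Valid inequalities.* For $\tilde b\in\mathcal Q$, consider the output direction

$$\lambda=(\phi(\tilde b),\;2\tau-\mathbf 1,\;-2\cdot\mathbf 1).$$

In the inner product of $\lambda$ with (18), the coefficient of $w$ is $(\tilde a_j^\top\tilde b)^2\ge0$. The coefficient of $v_{(l)}$ is the odd integer $2\tau_{(l)}-1-2j$, which has sign $z_{j(l)}$. The coefficient of $V_{(l',l)}$ is this integer plus $\phi(\tilde b)_{(l')}\in[0,1]$, so it has the same sign or vanishes.

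Therefore, $o_i(\alpha)$ maximizes $\lambda^\top y$ over the reachable set for every $\alpha\ge0$. The function

$$\ell_{i,\tilde b}(\alpha)=\lambda^\top\big(o_i(\alpha)-y^i\big)$$

is thus nonnegative on $\mathcal A_{\mathrm{reach}}$. By (19), its value at $\alpha(j,b)$ is the entry (3).

*Size.* At $\alpha(j,b)$, the entries of $\alpha_V$ and $\alpha_v$ are at most $C/n_k$, and their coefficients at each lag are at most $Cn_k$ in absolute value. Hence $|\lambda^\top o_i(\alpha(j,b))|\le Cn_k$. Passing to $(1+\delta)\alpha(j,b)\in\tilde{\mathcal A}$ changes each entry by at most $C\delta n_k\le Cn_k^{-\varepsilon}\le q^{-\kappa}$. Lemma 1 and Theorem 1 give

$$R+1\ge n_1n_2q^{-\kappa}\ge c\,n_mn_k^{2-\varepsilon/2}.$$

For sufficiently large $n_k$, this implies $R\ge n_mn_k^{2-\varepsilon}$. ∎

### F. Proof of Proposition 1

Suppose that each zonotope $\mathcal Z$ in (1) is replaced by a zonotope $\mathcal Z'$ with $\mathcal Z'\subseteq\mathcal Z\subseteq(1+\delta)\mathcal Z'$. The generator constraints of [1] then give a $\delta$-formulation with two inequalities per generator, together with $\alpha\ge0$. Item 1 follows from [5, Thm. 2].

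For item 3, the generators belonging to one input column form an impulse response. By the Cayley–Hamilton theorem, all of them lie in the span of a bounded number of initial ones, and they decay geometrically. The generators beyond lag $O(\log(2/\delta))$ therefore sum to a subset of $\delta$ times the zonotope of the initial ones, and they can be dropped.

For item 2, the hyperplanes orthogonal to the generators in (1) divide $\mathbb R^{n_y}$ into cones that do not depend on $\alpha$. The support function of (1) is linear on each cone, and $O(n_k^{n_y-1})$ vectors generate all these cones. Containment thus amounts to one inequality in $\alpha$ per vector. For a linear time-invariant model, these vectors do not depend on $m$, so it suffices to keep the most restrictive test case for each of them. ∎
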